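# Robust Watermarks Cannot Hide Scattered Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust and unforgeable verifier accepts strings close to an original text and rejects strings far from it. When "close" and "far" meet at a single Hamming threshold, the verifier reveals the original to anyone holding an edited copy. We ask whether a gap between the two thresholds can keep edits private. The verifier may behave arbitrarily inside the gap, and a gap of linear width is far beyond the $\sqrt n$ error tolerated by known polynomial-time reconstruction attacks.

For randomly scattered edits, the answer is no. Suppose a stateless verifier accepts within distance $\alpha n$ and is unforgeable beyond $\beta n$. Given one copy with edit rate $\eta<\alpha$, a polynomial-time algorithm that sees only accept/reject answers restores the original up to $O((\beta-\alpha)n+\sqrt n\log n)$ errors. The dependence on the gap is optimal. Moreover, robustness and ordinary soundness alone allow the edited positions to be identified with constant advantage, so no gap hides them. Both attacks are unconditional. In contrast, any constant gap lets a verifier hide the redaction of whole blocks, and lets a verifier with memory hide scattered edits.

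## 1 Introduction

A user obtains a draft from a language model, changes parts of it, and publishes the result. A robust watermark is meant to reveal that the text came from the model. The user may not expect it to reveal what was changed, or what the draft said.

**Recoverability as a feature.** Lin, Shahabi, and Song [LSS26] define three guarantees for watermarks and signatures:

- *Robustness:* it is hard to find a rejected string close to an original.
- *Unforgeability:* it is hard to find an accepted string far from every original.
- *Recoverability:* the original can be computed from a nearby string.

They treat the third as an additional service, and observe that for an exact Hamming threshold it comes automatically [LSS26, Section 5.1]. One walks to the boundary of the accepted ball and tests each bit there.

**Can recoverability be turned off?** A provider who wants attribution without exposing drafts has a natural option. It can require acceptance within distance $\alpha n$, require rejection beyond $\beta n$, and blur the boundary in between. Gap predicates also arise in the proposed extensions of [LSS26, Section 2.3] to edit distance and images. We ask:

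> *Can a verifier use a gap to keep edits private?*

There is reason to expect so. Such a verifier answers distance queries with linear error, and the reconstruction attack of Dinur and Nissim [DN03] for linear error uses exponentially many queries. Indeed, a verifier that remembers its queries can resist every efficient attacker (Proposition 7.2). We show that a verifier without memory cannot. This includes every verification algorithm in the syntax of [LSS26], with a public or a secret key.

### 1.1 Our results

Fix constants $0<\eta<\alpha<1/2$. Let $y\in\{0,1\}^n$ be the original, and obtain $z$ by flipping each bit of $y$ with probability $\eta$. Our attackers receive $z$ and oracle access to the verifier. They need no information about the language model or the distribution of $y$.

**Verification implies recovery.** Our main result turns any verifier into an approximate recovery algorithm.

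**Theorem 1.1** (Informal version of Theorem 5.2 and Proposition 7.1). *If a verifier is robust at distance $\alpha n$ and unforgeable at distance $\beta n$, then a polynomial-time attacker computes, with overwhelming probability, a string within distance*
$$O_{\eta,\alpha}\big((\beta-\alpha)n+\sqrt n\log n\big)$$
*of $y$. For some such verifier, every attacker makes at least $\min\{\eta,(\beta-\alpha)/2\}\,n-\sqrt n\ln n$ errors in expectation.*

The optimal recovery error is therefore $\Theta((\beta-\alpha)n)$ whenever $\beta-\alpha\ge 4\ln n/\sqrt n$. The formal theorem allows correlated edits, and it depends on the unforgeability predicate only through the number of strings that the predicate permits. It thus covers the blockwise watermarking guarantees of [LSS26] (Corollary 5.3).

The theorem also has a consequence for data privacy. Given a noisy copy of a database, any stateless mechanism answering subset sums with error $\varepsilon n$ reveals all but an $O(\varepsilon)+o(1)$ fraction of the database in polynomial time (Corollary 5.4).

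**No gap hides the edits.** When the gap is wide, Theorem 1.1 does not improve on outputting $z$. Our second result applies at every width, and does not need unforgeability.

**Theorem 1.2** (Informal version of Theorem 6.1). *Suppose a verifier is robust at distance $\alpha n$ and rejects uniformly random strings. Let $\delta=\alpha-\eta$. A polynomial-time attacker can flag positions of $z$ so that the flagging rate on edited positions exceeds the rate on unedited positions by $(\delta/\ln(1/\delta))^2$.*

**What a gap can hide.** Statelessness and scattering are both needed. With any constant gap, a stateful verifier can limit the leakage of $Q$ queries to $O(\log Q)$ bits (Proposition 7.2). A stateless verifier can hide the redaction of whole blocks of length $\log^2 n$ (Proposition 7.3).

### 1.2 Related work

**Exact thresholds.** The closest results are the difference recovery algorithm of [LSS26] and the earlier center search attack on biometric matchers [PDAM14]. Both rely on the accepted set being a ball. Sensitivity attacks on watermark detectors, and randomized boundaries as a defense, go back to [CL97, LvD98]. Those analyses concern particular detectors, whereas we assume nothing about behavior inside the gap.

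**Reconstruction attacks.** Dinur and Nissim [DN03] reconstruct a database in polynomial time from answers with error $o(\sqrt n)$, and with exponentially many queries from answers with error $o(n)$. Haitner et al. [HMST22] use side information, recovering one entry from all the others. Moran and Nesterova [MN25] study reconstruction from approximate distances in general metric spaces. To our knowledge, no earlier attack recovers most of an arbitrary string from arbitrary answers of linear error with polynomially many queries. By Proposition 7.2, an attack that also tolerates stateful answers cannot achieve Theorem 1.1.

**The role of state.** Dwork, Naor, and Vadhan [DNV12] showed that stateless differentially private mechanisms can answer far fewer counting queries than stateful ones. Their conclusion is a violation of differential privacy, while ours is recovery of almost all the data. Our stateful defense is the lazy update method of [RR10, HR10].

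**Online tampering.** Choosing bits in order using sampled conditional expectations is a method from tampering attacks [ACMPS14] and computational concentration of measure [EMM20]. Those algorithms steer a random string into a target set. We add an entropy argument showing that the preferences computed along the way reveal a hidden string.

## 2 Technical Overview

### 2.1 Recovery from a sweep

**A first attempt.** Consider a verifier that estimates distance on a small secret sample of positions, and overrules the estimate only when robustness or unforgeability requires it. A walk from $z$ meets the boundary created by the sample, so testing bits there reveals only sampled positions. A verifier may contain many such layers.

**The sweep.** Choose $t$ so that adding noise of rate $t$ to $z$ gives total noise rate $\tau$, just below $\alpha$. We rewrite $z$ from left to right. For each value $b$ of the current bit, we estimate the acceptance probability $u(b)$ when the unread suffix receives noise $t$. We write $b$ with probability proportional to $\exp(n\,u(b))$, and guess that the preferred value is the original bit.

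**Why the guesses are right.** The rule maximizes the entropy of the new bit plus $n$ times the acceptance probability. It therefore does at least as well as adding noise $t$. Adding noise would keep the string accepted and raise its entropy to $nh(\tau)$, where $h$ is binary entropy.

We show that each wrong preference makes the sweep do better than this by a constant, on average. But unforgeability limits the entropy of an accepted output to about $nh(\beta)$. Only $O(n(h(\beta)-h(\tau)))$ preferences can be wrong.

These entropies are computed with $y$ and the verifier fixed. The starting entropy comes from the edits, which the verifier does not know in advance and cannot record.

### 2.2 Leakage at every gap

For Theorem 1.2 we design an attack on robustness. Enough noise leads to rejection, and the attack imitates that noise while making only flips that help. It succeeds cheaply unless the helpful direction is correlated with the current bit.

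The attack could create such a correlation through its own earlier choices. A relative entropy argument shows that, for our flipping rule, this effect is small. Robustness then forces the helpful directions to carry information about the edits.

### 2.3 Discussion

The attacks are impossibility results and are not practical as stated. The first uses $2n^5$ queries, and the exponent of the second depends on $\eta$ and $\alpha$. We do not determine the best constant in Theorem 1.1. For $\eta=0.05$ and $\alpha=0.1$, ours is about $22$, against a lower bound of $1/2$. Under soundness alone, the advantage that can be guaranteed lies between our bound and $2\alpha$. Insertions and deletions remain open.

## 3 Definitions

**Notation.** Logarithms are natural. We write $d$ for Hamming distance, $H$ for Shannon entropy, and $D(p\|q)$ for binary relative entropy. Let $N_t(x)$ be the distribution obtained by flipping each bit of $x$ independently with probability $t$. Put $p*t=p(1-t)+(1-p)t$ and $a_\pm=\max\{\pm a,0\}$.

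The length $n$ is polynomially related to the security parameter. We treat biased coins as exact, since rounding their biases to $n$ bits has negligible effect.

**Verifiers.** A *verifier* $V$ is a possibly randomized oracle on $\{0,1\}^n$ that uses fresh coins for each query and keeps no state. We write $f(x)=\Pr[V(x)=1]$. An *experiment* samples an original $y$ and a verifier $V$, possibly together with a nonempty set $\mathcal S\subseteq\{0,1\}^n$.

**Definition 3.1** (Security). Let $x$ be the output of a PPT adversary that is given $y$ and oracle access to $V$. The experiment is

- *$\alpha$-robust* if $\Pr[d(x,y)\le\alpha n\wedge V(x)=0]$ is negligible for every such adversary;
- *$\mathcal S$-unforgeable* if $\Pr[x\notin\mathcal S\wedge V(x)=1]$ is negligible for every such adversary;
- *sound* if $V$ accepts a uniformly random string with negligible probability.

We say *$\beta$-unforgeable* when $\mathcal S$ is the ball of radius $\beta n$ around $y$.

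For a robust signature $\sigma$ on $y$, take $V=\mathsf{Ver}(\mathsf{pk},\cdot,\sigma)$. For a watermark, take $V=\mathsf{Ver}(\mathsf{vk},\cdot)$ and let $y$ be part of a response. For a property-preserving hash [BLV19], let $V$ compare the hash of its input with the hash of $y$. In each case, Definition 3.1 needs security for only one original and only black-box access.

**Definition 3.2** (Scattered edits). A string $z$, sampled efficiently from $y$ with access to $V$, is *$(\eta,\Delta)$-scattered* if

1. $|d(z,y)-\eta n|\le\sqrt n\ln n$ except with negligible probability, and
2. for every outcome of the experiment, each value of $z$ has at most $e^\Delta$ times its probability under $N_\eta(y)$.

Independent edits have $\Delta=0$. Flipping a uniformly random set of $\lfloor\eta n\rfloor$ positions has $\Delta=O(\log n)$.

## 4 Preliminaries

In this section $y$ and $V$ are fixed.

### 4.1 Sweeps

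A *sweep* reads a random string $z$ and writes $x_1,\dots,x_n$ in order. Its *context* at step $i$ is $U_i=(x_{<i},z_{>i})$. It computes estimates from $U_i$ using fresh coins $R_i$, which include the oracle's coins. It then chooses $x_i$ using these estimates, the bit $z_i$, and a separate fresh coin. Let $R=(R_1,\dots,R_n)$, which is independent of $z$, and define
$$q_i=\Pr[z_i\ne y_i\mid U_i,R],\qquad w_i=\Pr[x_i\ne y_i\mid U_i,R].$$

**Fact 4.1** (Entropy of a sweep). *Every sweep satisfies*
$$\sum_i\mathbb E[h(w_i)-h(q_i)]=H(x\mid R)-H(z).\tag{1}$$
*If $z\sim N_\nu(y)$ with $0<\nu<1$, then also*
$$\sum_i\mathbb E[D(w_i\|\nu)-D(q_i\|\nu)]\ge0.\tag{2}$$

*Proof.* Let $X_i=(x_{\le i},z_{>i})$, so that $X_0=z$ and $X_n=x$. The string $X_i$ consists of $U_i$ and $x_i$, while $X_{i-1}$ consists of $U_i$ and $z_i$. By the chain rule, the $i$th term of (1) is $H(X_i\mid R)-H(X_{i-1}\mid R)$.

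Likewise, the $i$th term of (2) is the change in relative entropy to the product measure $N_\nu(y)$, conditioned on $R$. This relative entropy starts at zero and ends nonnegative. ∎

Given $F:\{0,1\}^n\to\mathbb R$ and a rate $t$, define the *look-ahead values*
$$v_i(b)=\mathbb E_{z'\sim N_t(z_{>i})}F(x_{<i},b,z'),\qquad b\in\{0,1\}.$$
For $i>1$ we have $v_{i-1}(x_{i-1})=(1-t)v_i(z_i)+t\,v_i(1-z_i)$. Telescoping gives
$$\mathbb EF(x)-\mathbb EF(N_t(z))=\sum_i\mathbb E\big[v_i(x_i)-(1-t)v_i(z_i)-t\,v_i(1-z_i)\big].\tag{3}$$

In our applications, $F(x)$ is the mean of an efficiently samplable variable in $[0,B]$. We estimate each $v_i(b)$ by an average $\hat v_i(b)$ of $n^3$ independent samples. Let $\epsilon_i$ be the absolute error in the resulting estimate of $v_i(0)-v_i(1)$. Given $U_i$, this estimate is unbiased and has variance at most $B^2/n^3$. Hence
$$\sum_i\mathbb E\,\epsilon_i\le B/\sqrt n.\tag{4}$$

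### 4.2 An inequality for one bit

For $0<\eta<\tau<1/2$, let $t\in(0,1/2)$ satisfy $\eta*t=\tau$. Define
$$\kappa=h'(\eta)-(1-2t)h'(\tau)>0,\qquad c(\eta,\tau)=\ln\frac{2}{1+e^{-\kappa}}-\kappa\eta-h(\tau)+h(\eta).$$

**Lemma 4.2.** *We have $0<c(\eta,\tau)<1$. For all $q\in[0,1]$ and $\theta\in\mathbb R$, with $w=1/(1+e^\theta)$,*
$$h(w)-h(q)+(q*t-w)\theta\ \ge\ h(\tau)-h(\eta)-\kappa(q-\eta)+c(\eta,\tau)\,\mathbf 1[\theta\le0].$$

*Proof.* Write $p=q*t$, and consider the function $\psi(q)=h(p)-h(q)\ge0$ of Wyner and Ziv [WZ76]. It is strictly convex, because $p(1-p)\ge q(1-q)$ gives
$$\psi''(q)=\frac1{q(1-q)}-\frac{(1-2t)^2}{p(1-p)}>0.$$
Its tangent at $\eta$ is the decreasing function $L(q)=h(\tau)-h(\eta)-\kappa(q-\eta)$.

Since $\min_q(\kappa q-h(q))=-\ln(1+e^{-\kappa})$, we have
$$c:=c(\eta,\tau)=\min_{q\in[0,1]}\big(\ln2-h(q)-L(q)\big).$$
Now $\ln2-h(q)\ge\psi(q)\ge L(q)$. The first inequality is tight only at $q=1/2$ and the second only at $q=\eta$, so $c>0$. Taking $q=\eta$ shows $c<1$.

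Let $A$ be the left side of the claimed inequality. Using $h(w)=w\theta+\ln(1+e^{-\theta})$,
$$A+h(q)=\ln(1+e^{-\theta})+p\theta=h(p)+D(p\|w).$$
Thus $A\ge\psi(q)\ge L(q)$, which settles the case $\theta>0$. Suppose $\theta\le0$.

- If $q\le1/2$, then $p\le1/2$, so $A+h(q)\ge\ln(2\cosh(\theta/2))\ge\ln2$. Hence $A\ge L(q)+c$.
- If $q\ge1/2$, then $A-L(q)\ge-L(1/2)=\ln2-h(1/2)-L(1/2)\ge c$. ∎

## 5 Verification Implies Recovery

### 5.1 The recovery algorithm

Set $\tau=\alpha-2\ln n/\sqrt n$, which exceeds $\eta$ for large $n$, and let $\eta*t=\tau$.

> **Algorithm 1:** $\mathsf{Sweep}^V(z)$
>
> For $i=1,\dots,n$:
> 1. Compute the look-ahead estimates $\hat v_i(0),\hat v_i(1)$ for $F=nf$ and rate $t$.
> 2. Set $x_i=b$ with probability proportional to $\exp(\hat v_i(b))$.
> 3. Let $\hat y_i$ be a bit maximizing $\hat v_i$.
>
> Return $(x,\hat y)$.

The algorithm $\mathsf{Recover}^V(z)$ runs $\mathsf{Sweep}^V(z)$ independently $n$ times and returns the bitwise majority of the strings $\hat y$.

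For fixed $y$, $V$ and $\mathcal S$, define the following expectations over one sweep:
$$\mathrm{err}(z)=\mathbb E\,d(\hat y,y),\qquad \mathrm{bad}(z)=1-\mathbb Ef(N_t(z))+\mathbb E\big[f(x)\mathbf 1[x\notin\mathcal S]\big].$$
The second quantity adds the probability that a noisier copy is rejected to the probability that the sweep forges.

**Lemma 5.1.** *For every distribution of $z$,*
$$c(\eta,\tau)\,\mathbb E\,\mathrm{err}(z)\le\big(\ln|\mathcal S|-nh(\tau)\big)+\big(nh(\eta)-H(z)\big)+\kappa\big(\mathbb E\,d(z,y)-\eta n\big)+n\,\mathbb E\,\mathrm{bad}(z)+\sqrt n+1.$$

*Proof.* Let $\theta_i=\hat v_i(y_i)-\hat v_i(1-y_i)$, which is determined by $(U_i,R)$. Then $w_i=1/(1+e^{\theta_i})$, and $\hat y_i\ne y_i$ implies $\theta_i\le0$.

Given $(U_i,R)$, the $i$th summand of (3) has expectation $(q_i*t-w_i)(v_i(y_i)-v_i(1-y_i))$. By (4),
$$\sum_i\mathbb E[(q_i*t-w_i)\theta_i]\le n\,\mathbb Ef(x)-n\,\mathbb Ef(N_t(z))+\sqrt n.$$
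Apply Lemma 4.2 to each pair $(q_i,\theta_i)$, take expectations, and sum. Using (1), $H(x\mid R)\le H(x)$, and $\sum_i\mathbb Eq_i=\mathbb E\,d(z,y)$, we obtain
$$\begin{aligned}
&c(\eta,\tau)\,\mathbb E\,\mathrm{err}(z)+n\big(h(\tau)-h(\eta)\big)-\kappa\big(\mathbb E\,d(z,y)-\eta n\big)\\
&\qquad\le H(x)-H(z)+n\,\mathbb Ef(x)-n\,\mathbb Ef(N_t(z))+\sqrt n.
\end{aligned}$$

It remains to bound $H(x)$. Conditioning on whether $x\in\mathcal S$ gives
$$H(x)\le1+\ln|\mathcal S|+n\Pr[x\notin\mathcal S].$$
Also, $\Pr[x\notin\mathcal S]\le1-\mathbb Ef(x)+\mathbb E[f(x)\mathbf 1[x\notin\mathcal S]]$. On substitution, the terms $n\,\mathbb Ef(x)$ cancel and the lemma follows. ∎

**Theorem 5.2** (Generic recovery). *Fix $0<\eta<\alpha<1/2$, and let $\Gamma,\Delta\ge0$ be functions of $n$. Consider an $\alpha$-robust, $\mathcal S$-unforgeable experiment with $\ln|\mathcal S|\le nh(\alpha)+\Gamma$. If $z$ is $(\eta,\Delta)$-scattered, then except with negligible probability,*
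$$d\big(\mathsf{Recover}^V(z),y\big)\le\frac{2(\Gamma+\Delta)}{c(\eta,\alpha)}+O_{\eta,\alpha}(\sqrt n\log n).$$
*For a $\beta$-unforgeable experiment with $\beta\ge\alpha$, one may take $\Gamma=(\beta-\alpha)\,n\ln\frac{1-\alpha}{\alpha}$.*

*Proof.* We may assume $\Gamma+\Delta\le n$, since otherwise the bound is trivial. Call $z$ *regular* if $|d(z,y)-\eta n|\le\sqrt n\ln n$ and $\mathrm{bad}(z)\le1/n$.

**The input is regular.** If the distance condition holds, a sample from $N_t(z)$ has expected distance at most $\tau n+\sqrt n\ln n$ from $y$. By Hoeffding's inequality, it lies within $\alpha n$ of $y$ except with probability $\exp(-2\ln^2n)$. By robustness, it is therefore rejected with negligible probability. This is our only use of robustness.

An adversary can also sample $z$, run one sweep, and output $x$. By unforgeability, $\mathbb E[f(x)\mathbf 1[x\notin\mathcal S]]$ is negligible. So $\mathbb E\,\mathrm{bad}(z)$ is negligible, where the expectation now includes the experiment. By Markov's inequality, $z$ is regular except with negligible probability.

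**Few regular inputs have large error.** Fix an outcome of the experiment. Below, $C_1,C_2,C_3$ depend only on $\eta$ and $\alpha$. Let $\mathcal B$ be the set of regular strings $z$ with
$$c(\eta,\tau)\,\mathrm{err}(z)>\Gamma+\Delta+C_1\sqrt n\ln n.$$
If $\mathcal B$ is nonempty, apply Lemma 5.1 to the uniform distribution on $\mathcal B$. Since $n(h(\alpha)-h(\tau))=O(\sqrt n\ln n)$, this gives
$$\ln|\mathcal B|\le nh(\eta)-\Delta-(C_1-C_2)\sqrt n\ln n,$$
with $C_2$ independent of $C_1$.

By Definition 3.2, each regular string has probability at most $\exp(\Delta-nh(\eta)+C_3\sqrt n\ln n)$. Choosing $C_1=C_2+C_3+1$ gives $\Pr[z\in\mathcal B]\le\exp(-\sqrt n\ln n)$. The function $c(\eta,\cdot)$ is smooth and positive, so $c(\eta,\tau)=c(\eta,\alpha)+O(\ln n/\sqrt n)$. Thus, except with negligible probability,
$$\mathrm{err}(z)\le(\Gamma+\Delta)/c(\eta,\alpha)+O(\sqrt n\log n).$$

**Taking the majority.** By Hoeffding's inequality, the average error of the $n$ sweeps is at most $\mathrm{err}(z)+\sqrt n\ln n$, except with probability $\exp(-2\ln^2n)$. Wherever the majority is wrong, at least half the sweeps are wrong. Its error is therefore at most twice the average.

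For the last statement, a ball of radius $\beta n$ has at most $\exp(nh(\min\{\beta,1/2\}))$ points, and $h$ lies below its tangent at $\alpha$. ∎

### 5.2 Watermarks and subset sums

Chain verification in [LSS26, Section 6.2] has the following guarantees against efficient adversaries, where we allow two different thresholds. Responses are divided into blocks of length $\ell$.

- A string is accepted if it contains $r$ consecutive $\ell$-bit pieces that are each within distance $\alpha\ell$ of $r$ consecutive response blocks, in order.
- An accepted string contains $r-1$ consecutive pieces that are each within distance $\beta\ell$ of $r-1$ consecutive response blocks, in order.

**Corollary 5.3** (Watermarks). *Take any watermark with these guarantees, where $r\ge2$ is constant and $\alpha\le\beta\le1/2$. Let $y$ consist of $r$ consecutive blocks of a response, let $n=r\ell$, and let $z\sim N_\eta(y)$. Except with negligible probability, $\mathsf{Recover}$ restores $y$ up to $O_{\eta,\alpha}((\beta-\alpha+1/r)n+\sqrt n\log n)$ errors.*

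*Proof.* Consider the security games with a single response. Let $\mathcal S$ be the set of $n$-bit strings that the second guarantee permits. Counting the two offsets, the $\ell$ unconstrained bits, and the error patterns gives $|\mathcal S|\le\mathrm{poly}(n)\,2^\ell e^{nh(\beta)}$.

Adding noise $t$ to $z$ gives a sample from $N_\tau(y)$. It has at most $\alpha\ell$ errors in every block, except with probability $r\exp(-8\ln^2n/r)$, so it is accepted with overwhelming probability. The proof of Theorem 5.2 now applies. ∎

**Corollary 5.4** (Reconstruction from linear error). *Fix $\eta\in(0,1/2)$. Suppose a stateless mechanism holding $y\in\{0,1\}^n$ answers each query $A\subseteq[n]$ within $\varepsilon n$ of $\sum_{i\in A}y_i$, except with negligible probability. Given $z\sim N_\eta(y)$, a polynomial-time algorithm recovers $y$ up to $O_\eta(\varepsilon n+\sqrt n\log n)$ errors, except with negligible probability.*

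*Proof.* With $A=\{i:x_i=1\}$, we have $d(x,y)=|A|-\sum_{i\in A}y_i+\sum_{i\notin A}y_i$. Two queries estimate this within $2\varepsilon n$. Set $\alpha=\eta/2+1/4$ and accept when the estimate is at most $(\alpha+2\varepsilon)n$. This verifier is $\alpha$-robust and $(\alpha+4\varepsilon)$-unforgeable, so Theorem 5.2 applies. ∎

## 6 Locating Edits Without Unforgeability

For an algorithm that receives $z\sim N_\eta(y)$ and flags positions, define its *advantage* by
$$\mathrm{Adv}=\frac1n\sum_i\Big(\Pr[i\text{ flagged}\mid z_i\ne y_i]-\Pr[i\text{ flagged}\mid z_i=y_i]\Big).$$
If $y$ is uniform, an algorithm without access to the verifier has advantage zero.

**Theorem 6.1** (Edit leakage). *Fix $0<\eta<\alpha<1/2$ and let $\delta=\alpha-\eta$. There is a polynomial-time oracle algorithm $\mathsf{Flag}$ that achieves $\mathrm{Adv}\ge(\delta/\ln(1/\delta))^2$ in every $\alpha$-robust and sound experiment, for all large $n$.*

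### 6.1 The flagging algorithm

Set $T=\frac12\ln\frac{1-2\eta}{\delta}$ and $K=T/\delta$. For a large constant $m$, define $t\in(0,1/2)$ by $(1-2t)^m=\delta/(1-2\eta)$. Then $mt\le T$. Let $\nu_0=\eta$ and $\nu_{j+1}=\nu_j*t$, so that $\nu_m=(1-\delta)/2$.

We define procedures $\mathcal A_m,\dots,\mathcal A_0$ that search for a rejected string. The *cost* of a run is its total number of flips, plus $n$ if $V$ accepts its output. Flips made while computing estimates are not counted. Let $C_j(z)$ be the expected cost of $\mathcal A_j(z)$.

> **Algorithm 2:** $\mathcal A_m(z)$
>
> Sweep with $F=nf$ and rate $1/2$. At step $i$, let $b_i$ minimize $\hat v_i$. Set $x_i=b_i$ with probability $(1/2-\nu_m)/(1-\nu_m)$, and $x_i=z_i$ otherwise. Return $x$.

> **Algorithm 3:** $\mathcal A_j(z)$ for $j<m$
>
> Sweep with $F=C_{j+1}$ and rate $t$. At step $i$:
> 1. Let $\varphi_i$ be $(\hat v_i(z_i)-\hat v_i(1-z_i))/K$, clipped to $[-1,1]$.
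> 2. Set $x_i=1-z_i$ with probability $t(\varphi_i)_+$, and $x_i=z_i$ otherwise.
> 3. Flag $i$ with probability $(\varphi_i)_-$.
>
> Return $\mathcal A_{j+1}(x)$.

The algorithm $\mathsf{Flag}(z)$ picks $j\in\{0,\dots,m-1\}$ uniformly and adds noise of rate $\rho_j$ to $z$, where $\eta*\rho_j=\nu_j$. It runs the first sweep of $\mathcal A_j$ on the result and outputs that sweep's flags.

Costs are at most $(m+2)n$, and we sample them by running the procedures. The recursion has constant depth, so the running time is $n^{O(m)}$.

### 6.2 Analysis

In the next three lemmas, $y$ and $V$ are fixed. Let $\bar C_j=\mathbb E\,C_j(N_{\nu_j}(y))$. Let $\Phi_j=\frac1n\sum_i\mathbb E\varphi_i$ for the first sweep of $\mathcal A_j$ on input $N_{\nu_j}(y)$. Let $\mathrm{Adv}_j$ be the advantage of $\mathsf{Flag}$ when it picks $j$.

**Lemma 6.2.** *If $\bar f$ is the acceptance probability of a uniform string, then $\bar C_m\le\delta n/2+n\bar f+\sqrt n$.*

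*Proof.* At rate $1/2$ the noisy suffix is uniform, so the estimates can be sampled without reading $z_{>i}$. Hence $z_i$ is independent of $x_{<i}$ and of the estimates at step $i$. Given these, $z_i$ equals $b_i$ with probability at least $\nu_m$.

It follows that $x_i=b_i$ with probability at least $1/2$, and that $x_i\ne z_i$ with probability at most $1/2-\nu_m=\delta/2$. Since $v_i(b_i)-v_i(1-b_i)\le\epsilon_i$, the $i$th term of (3) is at most $\mathbb E\epsilon_i$. Now apply (4). ∎

**Lemma 6.3.** *For $j<m$, we have $\bar C_j\le\bar C_{j+1}+nt\big(K\Phi_j+\frac1{4K}\big)+O(\sqrt n)$.*

*Proof.* By definition, $\bar C_j=\mathbb E\,d(x,z)+\mathbb EC_{j+1}(x)$ and $\bar C_{j+1}=\mathbb EC_{j+1}(N_t(z))$. Write $G_i=\hat v_i(z_i)-\hat v_i(1-z_i)$. By (3) and (4),
$$\bar C_j-\bar C_{j+1}\le t\sum_i\mathbb E\big[(\varphi_i)_++(1-(\varphi_i)_+)G_i\big]+O(\sqrt n).$$
The expression in brackets is at most $K\varphi_i+1/(4K)$ in each case:

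- If $G_i<0$, it equals $G_i\le K\varphi_i$.
- If $0\le G_i\le K$, it equals $K\varphi_i+\varphi_i-K\varphi_i^2$.
- If $G_i>K$, then $\varphi_i=1$ and it equals $1\le K+1/(4K)$. ∎

The next lemma shows that the correlation $\Phi_j$ must come from information about the edits.

**Lemma 6.4.** *For $j<m$, we have $\Phi_j\le(1-2\eta)\,\mathrm{Adv}_j+2t/\eta$.*

*Proof.* Write $\nu=\nu_j$, and let $z\sim N_\nu(y)$ denote the input of the sweep. Fix $i$, condition on $(U_i,R)$, and abbreviate $q=q_i$ and $w=w_i$. The conditioning determines a number $s\in[-1,1]$ such that $\varphi_i=s$ when $z_i=y_i$, and $\varphi_i=-s$ otherwise. The conditional mean of $\varphi_i$ is thus $(1-2q)s$. Put
$$J_i=\frac{q\,s_+}{\nu}-\frac{(1-q)\,s_-}{1-\nu}.$$
Then $\mathbb EJ_i=\Pr[i\text{ flagged}\mid z_i\ne y_i]-\Pr[i\text{ flagged}\mid z_i=y_i]$. We claim that
$$D(w\|\nu)-D(q\|\nu)\le t\big((1-2\nu)J_i-(1-2q)s\big)+2t^2/\eta.\tag{5}$$

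Suppose $s\ge0$ and let $a=ts$. Then $w=q+a(1-q)$, and the right side of (5) equals $a(q-\nu)/\nu+2t^2/\eta$. The claim is immediate if $a=0$ or $q=1$. Otherwise, convexity of $D(\cdot\|\nu)$ and the bound $\ln X\le X-1$ give
$$D(w\|\nu)-D(q\|\nu)\le(w-q)\ln\frac{w(1-\nu)}{(1-w)\nu}\le\frac{a(w-\nu)}{(1-a)\nu}=\frac{a(q-\nu)}{\nu}+\frac{a^2(1-\nu)}{(1-a)\nu}.$$
The last term is at most $2t^2/\eta$, because $a\le t\le1/2$ and $\nu\ge\eta$.

For $s<0$, replace $(q,w,\nu,s)$ by $(1-q,1-w,1-\nu,-s)$. Both sides of (5) are unchanged, and $1-\nu\ge\eta$, so the same calculation applies.

Summing (5) over $i$ and using (2), we get
$$\Phi_j\le(1-2\nu)\cdot\frac1n\sum_i\mathbb EJ_i+\frac{2t}{\eta}.$$

Finally, we pass to the original edits. After the added noise, position $i$ differs from $y_i$ with probability $1-\rho_j$ if it was originally edited, and with probability $\rho_j$ otherwise. The other positions are independent of position $i$, and the sweep sees only the noisier string. Hence $\mathrm{Adv}_j=(1-2\rho_j)\frac1n\sum_i\mathbb EJ_i$. The lemma follows from $1-2\nu=(1-2\eta)(1-2\rho_j)$. ∎

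*Proof of Theorem 6.1.* Average the three lemmas over the experiment and combine them. By soundness,
$$\frac{\mathbb E\bar C_0}{n}\le\frac\delta2+mt\Big(\frac1{4K}+K(1-2\eta)\,\mathrm{Adv}+\frac{2Kt}{\eta}\Big)+o(1).$$

Consider the robustness adversary that samples $z\sim N_\eta(y)$ and outputs $\mathcal A_0(z)$. Except with negligible probability, its output is accepted or is farther than $\alpha n$ from $y$. In either case its cost is at least $\alpha n-d(z,y)$. Therefore $\mathbb E\bar C_0/n\ge\delta-o(1)$.

In particular, the expression in parentheses is positive for large $n$, so we may replace $mt$ by $T$. Substituting $K=T/\delta$ yields
$$(1-2\eta)\,\mathrm{Adv}\ge\frac{\delta^2}{4T^2}-\frac{2t}{\eta}-o(1).$$
Since $2T<\ln(1/\delta)$ and $t\le T/m$, a sufficiently large constant $m$ gives the theorem. ∎

## 7 What a Gap Can Hide

Throughout this section, $y$ is uniform and attackers may use unbounded computation.

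### 7.1 The recovery error is optimal

We combine a signature with randomized response [War65]. To sign $y$, sample $\tilde y\sim N_\gamma(y)$ and output $\tilde y$ with a strongly unforgeable signature on it. The verifier checks the signature and accepts $x$ if $d(x,\tilde y)\le(\alpha+\gamma)n+\sqrt n\ln n$.

**Proposition 7.1.** *Let $0\le\gamma\le1/2$. This scheme is $\alpha$-robust, and is $\beta$-unforgeable for $\beta\ge\alpha+2\gamma+2\ln n/\sqrt n$. It is sound if $\gamma$ is a constant below $1/2-\alpha$. Given $z\sim N_\eta(y)$ and the signature, every attacker has expected error at least $\min\{\eta,\gamma\}n$ and advantage at most $1-2\gamma$.*

*Proof.* Except with negligible probability, $d(y,\tilde y)\le\gamma n+\sqrt n\ln n$. Robustness and unforgeability follow from the triangle inequality, and soundness follows from Hoeffding's inequality.

The attacker's view can be simulated from $z$ and $z\oplus\tilde y$. The string $z$ is independent of both noise patterns. The string $z\oplus\tilde y$ shows each edit indicator through an independent flip of rate $\gamma$. For each position, the Bayes error is therefore $\min\{\eta,\gamma\}$, and the two conditional views are at total variation distance $1-2\gamma$. ∎

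### 7.2 Verifiers with memory

For the last two constructions, let $g=\beta-\alpha>0$. Call an oracle *valid* if it always accepts within distance $\alpha n$ of $y$ and always rejects beyond $\beta n$.

**Proposition 7.2.** *There is a valid stateful oracle such that any attacker with $z\sim N_\eta(y)$ and $Q$ queries has expected error at least $\eta n-g^{-1}\sqrt{n\ln(Q+1)}$.*

*Proof.* Encode strings in $\{\pm1\}^n$. The oracle keeps a vector $\mu$, initially zero, and by default accepts $x$ exactly when $\langle x,\mu\rangle\ge(1-\alpha-\beta)n$. If the default would violate validity, the oracle overrules it. It then adds $gx$ to $\mu$ after a forced acceptance, and subtracts $gx$ after a forced rejection.

In the first case $\langle x,y-\mu\rangle>gn$, and in the second $\langle x,y-\mu\rangle<-gn$. Either update lowers $\|y-\mu\|_2^2$ by at least $g^2n$. Since this quantity starts at $n$, at most $g^{-2}$ answers are overruled.

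Given $z$ and the attacker's coins, the view is determined by which queries were overruled. It therefore carries at most $g^{-2}\ln(Q+1)$ nats about $y$. The bits of $y$ are independent given $z$, so the same bound holds for $\sum_iI(y_i;\mathrm{view}\mid z)$. By Pinsker's inequality, the Bayes error at position $i$ is at least $\eta-\sqrt{I(y_i;\mathrm{view}\mid z)}$. Sum over $i$ and apply Cauchy–Schwarz. ∎

### 7.3 Redacting whole blocks

**Proposition 7.3.** *Partition $[n]$ into blocks of length $\ell$. There is a valid stateless oracle with the following property. For every union $W$ of blocks, the view of an attacker who knows $y$ outside $W$ and makes $Q$ queries can be simulated without $y_W$, up to statistical distance $2Q(n/\ell)\,e^{-g^2\ell/2}$ jointly with $y$.*

*Proof.* On query $x$, compute its distance from $y$ in each block. Replace each distance that is within $g\ell/2$ of $\ell/2$ by exactly $\ell/2$. Accept if the total is at most $(\alpha+\beta)n/2$. The replacements change the total by at most $gn/2$, so the oracle is valid.

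The simulator uses the value $\ell/2$ for every block of $W$. Queries in the simulation are then independent of $y_W$. By Hoeffding's inequality, the real oracle would use a different value on a given query and block with probability at most $2e^{-g^2\ell/2}$. A union bound finishes the proof. ∎

With a constant gap and $\ell=\log^2n$, a user can thus overwrite blocks of total length up to $\alpha n$. The text still verifies, and polynomially many queries reveal essentially nothing about the overwritten contents. Taking $W=[n]$ also shows that Theorem 5.2 needs a starting copy.

## References

- **[ACMPS14]** P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, K. Seth. On the impossibility of cryptography with tamperable randomness. CRYPTO 2014.
- **[BLV19]** E. Boyle, R. LaVigne, V. Vaikuntanathan. Adversarially robust property-preserving hash functions. ITCS 2019.
- **[CL97]** I. Cox, J.-P. Linnartz. Public watermarks and resistance to tampering. ICIP 1997.
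- **[DN03]** I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
- **[DNV12]** C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.
- **[EMM20]** O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA 2020.
- **[HMST22]** I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.
- **[HR10]** M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- **[LSS26]** H. Lin, K. Shahabi, M. J. Song. Unforgeable watermarks for language models via robust signatures. arXiv:2602.15323, 2026.
- **[LvD98]** J.-P. Linnartz, M. van Dijk. Analysis of the sensitivity attack against electronic watermarks in images. Information Hiding 1998.
- **[MN25]** S. Moran, E. Nesterova. Reconstruction and secrecy under approximate distance queries. arXiv:2511.06461, 2025.
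- **[PDAM14]** E. Pagnin, C. Dimitrakakis, A. Abidin, A. Mitrokotsa. On the leakage of information in biometric authentication. INDOCRYPT 2014.
- **[RR10]** A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
- **[War65]** S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. Journal of the American Statistical Association, 1965.
- **[WZ76]** A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Transactions on Information Theory, 1976.
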